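# A short proof of the runtime bound for the measurement-driven quantum SAT solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schreiber, Kramer, Nietner and Eisert bounded the number of measurements that a fixed-angle, measurement-driven quantum algorithm needs to solve a satisfiable 3-SAT instance. Their bound is stated in terms of a given convergence rate, valid for the formulas on which the algorithm is run. We give a short proof of this theorem, covering both of their readout routines, with and without amplitude amplification. The proof rests on the fact that a ground state passes the check of every clause implied by the formula. One triangle inequality then replaces two separate readout analyses, and a greedy covering step replaces perfect hash families. For their multiple-solution readout the constant in the bound depends on the angle, as it must. The same fact also yields a readout without votes or estimates, which attains their bound with an absolute constant. We do not bound the convergence rate itself.

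## I. Introduction

The *Boolean satisfiability problem* (SAT) is a standard test for new models of quantum computation. Benjamin, Zhao and Fitzsimons [1] proposed to solve it by measurements alone. Their algorithm stores truth values in two qubit states whose overlap is set by a *rotation angle* $\theta$. It checks the clauses repeatedly and starts again whenever a check fails.

Schreiber, Kramer, Nietner and Eisert [2] added parallel measurements, amplitude amplification and a readout for instances with several solutions. Their main result [2, Theorem 17] bounds the runtime on satisfiable 3-SAT instances in terms of $\theta$ and the rate $\mu$ at which the checks converge. Its proof passes from operator norm to fidelity and then to trace distance, treats the two readouts separately, and parallelizes the checks with perfect hash families. It also imports a description of the ground space from Ref. [1].

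In this work, we prove the theorem directly. On the conceptual side, we need just one structural fact: a clause that follows logically from the formula is passed by every ground state, whether or not it is ever measured. Applied to clauses with one literal, this settles both readouts of Ref. [2] with their original parameters. The complete proof is in Section III.

On the algorithmic side, applying the same fact to long clauses gives a readout that fixes many variables from a single copy of the state. In Section IV we show that it attains the bound of Ref. [2] with a constant independent of $\theta$, provided $\mu$ is valid for all satisfiable restrictions of the input. Section III does not depend on this addition.

## II. Background

### A. The Boolean satisfiability problem

A *literal* is a condition $x_j=v$ with $v\in\{0,1\}$. A *clause* is a disjunction of literals on distinct variables. A $k$-SAT formula $\phi$ on $n$ variables is a conjunction of $m$ distinct clauses, each with between $1$ and $k$ literals, so $m\le(2n)^k$. The formula *implies* a clause, of any length, if every solution of $\phi$ satisfies that clause.

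To *fix* a variable is to assign it a value and delete the satisfied clauses and the false literals. The formulas obtained in this way are the *restrictions* of $\phi$.

### B. Two standard tools

We use two results without proof. Both are also used in Ref. [2].

*Hoeffding's inequality* [3]. Suppose each of $N$ trials succeeds with probability at least $p$, given the earlier outcomes. Then, for $\gamma>0$, the probability of at most $(p-\gamma)N$ successes is at most $e^{-2\gamma^2N}$. This conditional form follows from the independent one by coupling.

*Amplitude amplification* [4, Lemma 1 and Theorem 3]. Let $U$ be a unitary circuit, and suppose the component of $U|0\rangle$ marked by a flag register has norm $a>0$. Then this component, normalized, can be prepared with an expected $\mathcal O(1/a)$ uses of $U$ and $U^{-1}$, without knowledge of $a$. Only the flag register is measured. The output is exact because the iteration stays in the plane spanned by the marked and unmarked components.

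### C. Related works

The closest work is Ref. [2], and we know of no other proof of its main theorem. We keep three of its ideas:

- the success probability is bounded by the overlap with one solution;
- a vote can do harm only on a variable that is constant over all solutions;
- the costs of successive stages form a geometric series.

Lemma 2 below is a dual form of the ground-space description in Ref. [1, Appendix F]. Its proof uses a non-orthogonal product basis, a familiar device in quantum satisfiability [5]. Lemma 4 is the classical covering argument of Refs. [6, 7]. Covering designs likewise serve as an alternative to hash families in tomography [8].

Berwald, Chancellor and Dridi [9] outlined an iterative solver on three-level systems. Assuming ideal Zeno dynamics, it fixes the variables revealed by a measurement and then repeats. Section IV realizes this idea for qubits and imperfect states, using the unambiguous measurement of Bennett's two-state protocol [10]. Solvers with an evolving angle [11, 12] are different algorithms and are not treated here.

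## III. Measurement-driven quantum SAT solver

Throughout, the input has $n\ge2$ variables, $0<\theta\le\pi/2$, and the failure probability satisfies $0<\delta\le1/2$. We abbreviate

$$
s=\sin\theta,\qquad c=\cos(\theta/2),\qquad L=\ln(1/s^2)+n\ln(1/c).
$$

Thus $c^{-2}=2/(1+\cos\theta)$. Also $L\ge1/2$, because $e^{-L}\le s^2c^2=4c^4(1-c^2)\le16/27$.

### A. Encoding SAT into rotated projectors

The truth value $v$ is stored as

$$
|\theta_v\rangle=\cos\!\left(\tfrac\pi4-\tfrac\theta2\right)|v\rangle+\sin\!\left(\tfrac\pi4-\tfrac\theta2\right)|1-v\rangle .
$$

These are the states $R_Y(\pm\theta)|+\rangle$ of Refs. [1, 2]. They satisfy

$$
\langle+|\theta_v\rangle=c,\qquad \langle\theta_0|\theta_1\rangle=\cos\theta,\qquad |\langle1-v|\theta_v\rangle|^2=\frac{1-s}2. \tag{1}
$$

Let $|\theta_v^\perp\rangle$ be a unit vector orthogonal to $|\theta_v\rangle$, and let $Q_{j,v}$ project qubit $j$ onto it. Every clause $D$ has a projector

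$$
P_D=\prod_{(x_j=v)\in D}Q_{j,v}.
$$

The *check* of $D$ is the measurement $\{\mathbb I-P_D,\,P_D\}$, and it is *passed* on the first outcome. The *ground space* is the common kernel of the $P_D$ with $D\in\phi$. We write $\Pi$ for the orthogonal projector onto it. For every solution $x$, it contains the state $|\Theta_x\rangle=\bigotimes_j|\theta_{x_j}\rangle$.

### B. Overview of the algorithm

#### 1. Layers and the rate of convergence

A *layer* is a set of clauses in which no variable occurs with both signs. Its projectors commute, so its checks form a single measurement, with passing projector $\prod_D(\mathbb I-P_D)$. The formula is split into layers, and a *cycle* measures each layer once. Let $\ell\ge1$ bound the number of layers, and let $C$ be the ordered product of their passing projectors.

As in Ref. [2], runtime means the number of measurements. A layer counts as one, also when it is applied coherently. So does the simultaneous measurement of the qubits of a finished copy.

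The algorithm is given a *convergence rate* $\mu\in(0,1)$, meaning that

$$
\|C^r-\Pi\|\le\mu^r\qquad\text{for all } r\ge1. \tag{2}
$$

As in Ref. [2], one $\mu$ serves every satisfiable formula on which the state preparation may be run.

Such a $\mu$ always exists. Both $C$ and $C^\dagger$ fix the ground space pointwise, so $C$ preserves its orthogonal complement. A vector whose norm is not reduced by $C$ is fixed by every factor of $C$. Hence $C$ has norm below $1$ on the complement. Only finitely many formulas are involved.

#### 2. State preparation routine

Given a formula on $n$ variables and a tolerance $\epsilon\in(0,1)$, the routine starts from $|+\rangle^{\otimes n}$ and runs

$$
r=\left\lceil\frac{\ln(1/\epsilon)+n\ln(1/c)}{\ln(1/\mu)}\right\rceil \tag{3}
$$

cycles, restarting whenever a layer fails. It delivers a *copy* of

$$
|\psi\rangle=|u\rangle/\|u\|,\qquad |u\rangle=C^r|+\rangle^{\otimes n}.
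$$

We set $q=1$ for this version. In the version $q=2$, the outcomes are written to auxiliary qubits, and the component in which all layers pass is amplified.

#### 3. Solution readout

A *vote* on $x_j$ measures qubit $j$ of $R$ copies in the computational basis and returns the more frequent bit. Ties are broken arbitrarily. With readout failure probability $\eta=\delta/2$, the two routines of Ref. [2] are as follows.

*Unique-solution readout* [2, Algorithm 3]. Take all $n$ votes on the same $R$ copies, with

$$
\epsilon=\frac{(1-2^{-1/2})^2}{8}\,s^2,\qquad R=\left\lceil\frac{2\ln(n/\eta)}{\ln\frac{2}{1+\cos^2\theta}}\right\rceil .
$$

*Multiple-solution readout* [2, Algorithm 5]. Vote on one variable, fix it, and continue with the restricted formula on one qubit fewer. Each of the $n$ stages uses

$$
\epsilon=\frac{s^2}{8},\qquad R=\left\lceil\frac{8\ln(2n/\eta)}{s^2}\right\rceil .
$$

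Both choices satisfy

$$
4\epsilon<s,\qquad R\,(s-4\epsilon)^2\ge2\ln(n/\eta). \tag{4}
$$

For the second choice, use $s-4\epsilon\ge s/2$. For the first, use $(s-4\epsilon)^2\ge0.9\,s^2$ and the convexity bound $\ln\frac2{1+\cos^2\theta}=-\ln(1-s^2/2)\le s^2\ln2$.

### C. Time complexity of the state preparation

**Lemma 1 (State preparation).** *For a satisfiable formula, $\|(\mathbb I-\Pi)\psi\|\le\epsilon$. Except with probability $e^{-R/2}$, preparing $R$ copies takes $\mathcal O(R\,\ell\,r\,c^{-2n/q})$ measurements.*

*Proof.* Let $x$ be a solution. Every factor of $C$ is self-adjoint and fixes $|\Theta_x\rangle$, so

$$
\|u\|\ge|\langle\Theta_x|u\rangle|=\langle\Theta_x|+\rangle^{\otimes n}=c^n .
$$

By Eqs. (2) and (3),

$$
\|(\mathbb I-\Pi)u\|=\|(\mathbb I-\Pi)(C^r-\Pi)|+\rangle^{\otimes n}\|\le\mu^r\le\epsilon c^n\le\epsilon\|u\| .
$$

Next, a *batch* of $\mathcal O(\ell rc^{-2n/q})$ measurements yields a copy with probability at least $1/2$. For $q=1$, take $\lceil c^{-2n}\rceil$ attempts, each of which succeeds with probability $\|u\|^2\ge c^{2n}$. For $q=2$, stop amplitude amplification at twice the bound on its expected cost, and apply Markov's inequality. By Hoeffding's inequality with $\gamma=1/4$, the probability that $4R$ batches yield fewer than $R$ copies is at most $e^{-R/2}$. ∎

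### D. Inferring the solution

**Lemma 2 (Implied clauses are passed).** *If $\phi$ implies the clause $D$, then $P_D\Pi=0$.*

*Proof.* For $y\in\{0,1\}^n$, put $|f_y\rangle=\bigotimes_j|\theta^\perp_{1-y_j}\rangle$. Since $|\theta_0^\perp\rangle$ and $|\theta_1^\perp\rangle$ span $\mathbb C^2$, every clause $E$ satisfies

$$
\operatorname{im}P_E=\operatorname{span}\{\,|f_y\rangle : y\text{ violates }E\,\}.
$$

An assignment $y$ that violates $D$ also violates some clause $E$ of $\phi$. Then $|f_y\rangle$ lies in $\operatorname{im}P_E$ and is orthogonal to the ground space. Hence all of $\operatorname{im}P_D$ is orthogonal to the ground space. ∎

**Lemma 3 (Voting).** *Let $\phi$ be satisfiable, with $x_j=v$ in every solution, and let $4\epsilon<s$. Then the vote on $x_j$ returns $v$ except with probability $\exp(-R(s-4\epsilon)^2/2)$.*

*Proof.* Lemma 2 gives $Q_{j,v}\Pi=0$. Therefore $\Pi|\psi\rangle=|\theta_v\rangle_j\otimes|\xi\rangle$ with $\|\xi\|\le1$. Let $W$ project qubit $j$ onto the wrong outcome $|1-v\rangle$. By Eq. (1) and Lemma 1,

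$$
\|W\psi\|\le\|W\Pi\psi\|+\|(\mathbb I-\Pi)\psi\|\le\sqrt{\tfrac{1-s}2}+\epsilon .
$$

As $\epsilon<1/4$, each copy gives the wrong bit with probability at most

$$
\frac{1-s}2+\sqrt2\,\epsilon+\epsilon^2\le\frac12-\frac{s-4\epsilon}2 .
$$

Apply Hoeffding's inequality with $\gamma=(s-4\epsilon)/2$. ∎

### E. Parallelizing measurements

**Lemma 4 (Layers).** *Any $m\ge1$ clauses with at most $k$ literals each can be split into at most $1+2^k\ln m$ layers, in deterministic polynomial time.*

*Proof.* For $b\in\{0,1\}^n$, the clauses whose literals are *all* true under $b$ form a layer. For uniformly random $b$, each clause belongs to this layer with probability at least $2^{-k}$.

Choose the bits of $b$ in turn so that the conditional expected size of the layer never decreases. This expectation is explicit: a clause contributes $0$ if it has a false literal, and otherwise $2^{-i}$, where $i$ counts its undecided literals. The resulting layer holds at least a $2^{-k}$ fraction of the clauses.

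Remove the layer and repeat. After $h$ steps at most $me^{-h/2^k}$ clauses remain, and this is below $1$ once $h>2^k\ln m$. ∎

For a 3-SAT formula and its satisfiable restrictions we may thus take $\ell=\mathcal O(\ln n)$. The rest of the argument applies to any layering of this size, with $\mu$ referring to the layering used.

### F. Overall time complexity

**Theorem 5 (Overall time complexity).** *Let $\phi$ be a satisfiable 3-SAT instance, let $\mu$ be a convergence rate as in Section III B, and let $q\in\{1,2\}$. With probability at least $1-\delta$, the solver returns a solution after*

$$
\mathcal O\!\left(\ln(n)\left\lceil\frac{\ln\frac1{1-\cos^2\theta}+n\ln\frac1{\cos(\theta/2)}}{\ln(1/\mu)}\right\rceil\left(\frac2{1+\cos\theta}\right)^{n/q}t\right) \tag{5}
$$

*measurements, in each of the following cases.*

*(a) The solution is unique and the unique-solution readout is used. Then $t=\ln(n/\delta)\big/\ln\frac2{1+\cos^2\theta}$, and the implied constant is absolute.*

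*(b) The multiple-solution readout is used. Then $t=\ln(n/\delta)/\sin^2\theta$, and the implied constant depends only on $\theta$.*

*Proof.* Call a vote *wrong* if no solution of the current formula has the value it returns. For a satisfiable formula, this requires all solutions to have the opposite value. By Lemma 3 and Eq. (4), each of the $n$ votes is therefore the first wrong one with probability at most $\eta/n$.

If no vote is wrong, the output is a solution. In case (a) it agrees with the unique solution in every bit. In case (b) the formula stays satisfiable until all variables are fixed.

There is one stage of $R$ copies in case (a), and there are $n$ such stages in case (b). Eq. (4) gives $e^{-R/2}\le\eta/n$. So a stage on a satisfiable formula exceeds the cost in Lemma 1 with probability at most $\eta/n$. With probability at least $1-2\eta=1-\delta$, no vote is wrong and no stage exceeds its cost.

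The total is then $\mathcal O(R\ell rc^{-2n/q})$ in case (a). In case (b), the number of cycles never exceeds its initial value $r$, and the total is of order

$$
R\ell r\sum_{i=1}^nc^{-2i/q}\le\frac{R\ell r\,c^{-2n/q}}{1-c}. \tag{6}
$$

Finally, $R=\mathcal O(t)$ and $\ell=\mathcal O(\ln n)$. Since $\ln(1/\epsilon)=\ln(1/s^2)+\mathcal O(1)$ and $L\ge1/2$, we also have $r=\mathcal O(\lceil L/\ln(1/\mu)\rceil)$. ∎

This proves Theorem 17 of Ref. [2], whose bound has a further factor $\ln(1/\delta)$. For $k$-SAT the same proof costs a factor $\mathcal O(k2^k)$, in place of the factor $\sqrt k\,(2e)^k$ obtained there.

**Remark (Rounding).** Ref. [2] writes the ceiling in its Theorem 6 and suppresses it in Theorem 17. Since $L\ge1/2$, it changes only the constant when $\mu\ge1/2$. It must be kept as $\mu\to0$, because at least one cycle is always run.

**Remark (Dependence on the angle).** The factor $1/(1-c)$ in Eq. (6) is also implicit in Ref. [2], where the same series is summed. For that readout, some dependence on $\theta$ is unavoidable. Take $\phi=\bigwedge_j(x_j=1)$, $\mu=\delta=1/2$ and $\cos\theta=1-2/n$. The expression inside Eq. (5) is $\mathcal O(n\ln^3n)$, while the routine measures $nR=\Theta(n^2\ln n)$ copies.

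## IV. A readout without votes

A different readout removes the dependence on the angle, and it needs neither Lemma 3 nor the geometric series. It uses the fact that finding a qubit in the state $|\theta_v^\perp\rangle$ rules out the value $v$. In this section, put

$$
\eta=\delta/3,\qquad R=\left\lceil4\ln(n/\eta)/s^2\right\rceil,\qquad\epsilon=\sqrt{\eta/R}.
$$

**Elimination readout.** Repeat the following until all variables are fixed, for at most $R$ rounds.

1. Prepare one copy for the current formula, with tolerance $\epsilon$.
2. For each remaining variable $x_j$, draw an independent uniform bit $b_j$ and measure $\{Q_{j,b_j},\,\mathbb I-Q_{j,b_j}\}$.
3. Fix $x_j=1-b_j$ for *all* $j$ with outcome $Q_{j,b_j}$.

**Theorem 6 (Uniformity in the angle).** *Let $\phi$ be a satisfiable 3-SAT instance, let $q\in\{1,2\}$, and let Eq. (2) hold for $\phi$ and all its satisfiable restrictions. With probability at least $1-\delta$, the elimination readout returns a solution using at most $R$ copies in total and*

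$$
\mathcal O\!\left(\ln(n)\left\lceil\frac{L}{\ln(1/\mu)}\right\rceil\ln(1/\delta)\left(\frac2{1+\cos\theta}\right)^{n/q}\frac{\ln(n/\delta)}{\sin^2\theta}\right)
$$

*measurements. The implied constant is absolute.*

*Proof.* Call a round *bad* if it makes the formula unsatisfiable. For the analysis, stop the process at the first bad round. We bound three failure probabilities by $\eta$ each.

*A bad round occurs.* Condition on the bits $b_j$ of a round. Let $F$ be the set of indices with outcome $Q_{j,b_j}$, and let $M_F$ be the projector of this joint outcome. The round is bad exactly when the current formula implies the clause

$$
D=\bigvee_{j\in F}(x_j=b_j).
$$

In that case $M_F\Pi=M_FP_D\Pi=0$ by Lemma 2. The $M_F$ are mutually orthogonal, so the sum $B$ of the bad ones is a projector with $B\Pi=0$. By Lemma 1, the round is bad with probability

$$
\|B\psi\|^2=\|B(\mathbb I-\Pi)\psi\|^2\le\epsilon^2=\eta/R .
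$$

*A variable is left after $R$ rounds.* The operator $(Q_{j,0}+Q_{j,1})/2$ has eigenvalues $(1\pm\cos\theta)/2$, and both are at least $s^2/4$. Whatever the state, a round therefore fixes a given remaining variable with probability at least $s^2/4$. Some variable survives all rounds with probability at most $ne^{-Rs^2/4}\le\eta$.

*The preparations take too long.* Each batch in the proof of Lemma 1 succeeds with probability at least $1/2$ given the past, whichever satisfiable restriction is current. So the cost is $\mathcal O(R\ell rc^{-2n/q})$ except with probability $e^{-R/2}\le\eta$.

It remains to bound $r$. With $z=1-c^2$ we have $e^{-L}\le4ze^{-nz/2}\le8/(en)$, so $\ln n=\mathcal O(L)$. Since $R\le5n/(\eta s^2)$, it follows that $\ln(1/\epsilon)=\mathcal O(L+\ln(1/\delta))$. Eq. (3) now gives $r=\mathcal O(\lceil L/\ln(1/\mu)\rceil\ln(1/\delta))$. ∎

## V. Comments and open questions

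The table shows what takes the place of each part of the original proof.

| Ingredient of Ref. [2] | Replacement in Section III |
|---|---|
| Commutation, fidelity and limit arguments (Lemmas 2, 4 and 5) | Two inequalities in Lemma 1 |
| Ground-space dimension, imported from Ref. [1] | The spanning argument in Lemma 2 |
| Trace distance, a relative-entropy bound for one readout and expectation estimates for the other (Lemma 7, Theorems 8 and 9) | One triangle inequality and one tail bound in Lemma 3 |
| Perfect hash families and the density algorithm (Definitions 12 and 13, Algorithm 6, Lemmas 14 and 15, Theorem 16) | The greedy step in Lemma 4 |

Like the theorem of Ref. [2], Theorems 5 and 6 are stated in terms of $\mu$. They establish no speed-up over other algorithms without a quantitative bound on this rate. The related question about the spectral gap, posed in Ref. [2], is not addressed here.

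## VI. Conclusions

Given a convergence rate, the fixed-angle runtime bound of Ref. [2] follows from four elementary lemmas, Hoeffding's inequality and amplitude amplification. The one structural input is that ground states pass the checks of implied clauses. For single literals this justifies both voting readouts. For longer clauses it allows a solution to be read from $\mathcal O(\ln(n/\delta)/\sin^2\theta)$ copies, prepared for successive restrictions of the formula.
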